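# The Exact Price of Choosing the Bias-Reduction Level in Derivative Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A variance-minimizing difference sequence for the $p$th derivative of a regression function has two tuning parameters: the number $r$ of observations and the bias-reduction level $q$. Consider an oracle that picks the best pair at a given point, among pairs with $r\ge 2q^3$ whose local polynomial model fits to within the noise level. We determine how closely an estimator can imitate this oracle, assuming a bounded regression function, Gaussian errors of known variance, and a design generated by a continuous positive density.

With a single level, the smallest worst-case ratio of mean squared errors is asymptotic to $2(2p+1)\log n$. For $p\ge1$ we find the exact asymptotic ratio for any range of levels whose lowest level is fixed. With no upper limit on the level, it is an explicit constant times $(\log n)^{2p+1}/(\log\log n)^{2p}$ at an interior point, and another times $(\log n)^{4p+2}/(\log\log n)^{4p+1}$ at an endpoint. Bounding any fixed number of derivatives does not lower these two ratios. An explicit selection rule comes arbitrarily close to the optimal constant.

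**Keywords:** Adaptive estimation, Boundary effect, Difference sequence, Oracle inequality, Variable order

## 1. Introduction

Suppose that we observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$

at points $0\le x_1<\dots<x_n\le1$ and wish to estimate $m^{(p)}(x)$. Dai, Tong and Genton (2016) use the linear combination of neighboring responses that has least variance among those that are exact for polynomials of degree less than $q$. Their construction contains the first-derivative estimators of De Brabanter et al. (2013) and Wang and Lin (2015). On an equidistant design it gives the filters of Savitzky and Golay (1964).

Dai et al. treat the level $q$ as a tuning parameter on the same footing as the length of the sequence. They select both by a plug-in rule, compare the rule numerically with an oracle, and find the agreement less reliable at the boundary. They leave selection for unequally spaced designs open. Data-driven degrees were also proposed by Fan and Gijbels (1995) and Barak (1995). These proposals raise a basic question: how much must be lost when both parameters are chosen from the data?

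For the window alone the answer is well understood. Pointwise adaptation costs a logarithm (Lepski, 1990; Brown and Low, 1996), and sharp constants are known on certain scales of smoothness classes (Lepski and Spokoiny, 1997; Tsybakov, 1998). Windows for local polynomials of a fixed degree are selected by Goldenshluger and Nemirovski (1997), Spokoiny (1998), Gaïffas (2007), Chatterjee et al. (2024) and Murin and Ercan (2026). Lepski and Levit (1998) adapt over classes of infinitely differentiable functions.

There are also general results for families that are not totally ordered. Goldenshluger and Lepski (2008) prove oracle inequalities for them, with a benchmark that also charges for bias at nearby points. Cai and Low (2005) show that adaptation between non-nested classes is governed by a between-class modulus of continuity and can cost more than a logarithm. To our knowledge, the cost of choosing the window and the degree together has not been determined, even in order of magnitude when the degree is unbounded.

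Here we determine this cost, including its constant, for bounded functions, Gaussian errors and regular designs. The benchmark is the best pair whose local model fits. For the value of $m$ at an interior point, choosing among levels up to $n^{o(1)}$ is asymptotically free. For derivatives, and at endpoints, an unbounded range of levels costs more than any multiple of $\log n$. The cause is that a bounded polynomial can oscillate quickly, near the noise level, in a short window. This is a form of superoscillation (Berry, 1994).

Section 2 defines the price of selection and gives its value. Section 3 presents a rule that attains it, and Section 4 discusses the scope of the results. All proofs are in the appendices.

## 2. The price of joint selection

### 2.1 Framework

Fix integers $q_0>p\ge0$, a point $x\in[0,1]$, and constants $B>0$ and $K\ge0$. The levels range from $q_0$ to $Q$, where $Q\ge q_0$ may depend on $n$ and may be infinite. Put

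$$(\tau,\xi)=\begin{cases}(1,0),&0<x<1,\\(2,1),&x\in\{0,1\},\end{cases}\qquad a=\tau(2p+1).$$

We make three assumptions.

- **(A1)** The errors are independent $N(0,\sigma^2)$, with $\sigma>0$ fixed and known.
- **(A2)** The design satisfies $\int_0^{x_i}f=i/n$ for a continuous, strictly positive density $f$ on $[0,1]$.
- **(A3)** If $p=0$ and $0<x<1$, then $\log Q=o(\log n)$.

The equidistant design corresponds to $f=1$. Assumption (A3) is void for derivatives.

Let $W_r$ index the $r$ design points nearest to $x$, with ties broken by index. Our $r$ is therefore one more than the sequence order of Dai et al. Let $h_r$ be the largest distance from $x$ to these points, and write

$$I(h)=[x-h,x+h]\cap[0,1],\qquad \|g\|_r^2=\sum_{i\in W_r}g(x_i)^2 .$$

At an endpoint let $r_{\max}=n$. At an interior point let $r_{\max}$ be the largest $r$ with $h_r\le\min(x,1-x)$.

For a pair $\alpha=(r,q)$, the estimator is $\hat\theta(\alpha)=\sum_{i\in W_r}d_iY_i$. Its weights minimize $\sum d_i^2$ subject to $\sum d_iP(x_i)=P^{(p)}(x)$ for all polynomials $P$ of degree less than $q$. By the Gauss–Markov theorem, it is the $p$th derivative at $x$ of the least squares polynomial on $W_r$. Its mean $\theta(\alpha)$ and standard deviation $s(\alpha)$ satisfy

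$$s(\alpha)^2=\sigma^2\max\{P^{(p)}(x)^2:\ \deg P<q,\ \|P\|_r\le1\} \tag{2}$$

and, by the Cauchy–Schwarz inequality,

$$|\theta(\alpha)-P^{(p)}(x)|\le\sigma^{-1}s(\alpha)\,\|m-P\|_r\qquad(\deg P<q). \tag{3}$$

Call $(r,q)$ *admissible* if $q_0\le q\le Q$ and $2q^3\le r\le r_{\max}$. Say that it *fits* $m$ if

$$\min_{\deg P<q}\|m-P\|_r^2\le K\sigma^2 .$$

This is the small modeling bias condition of Spokoiny's approach to local adaptation; see Serdyukova (2012). It excludes grossly wrong models whose bias happens to cancel at $x$. The oracle risk is

$$R^\circ(m)=\min\big\{\mathrm E[\hat\theta(\alpha)-m^{(p)}(x)]^2:\ \alpha\text{ is admissible and fits }m\big\}.$$

Let $\mathcal M$ consist of the $m\in C^p[0,1]$ with $|m|\le B$ for which some admissible pair fits. The *price of selection* is

$$\Pi_n=\inf_T\ \sup_{m\in\mathcal M}\ \frac{\mathrm E[T-m^{(p)}(x)]^2}{R^\circ(m)},$$

where $T$ ranges over all estimators, whether or not they are built from difference sequences.

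### 2.2 Theoretical results

Let $L_j$ be the Legendre polynomial of degree $j$, with $L_j(1)=1$. Define

$$V_k=\sum_{j<k}(2j+1)L_j^{(p)}(\xi)^2,\qquad \ell_k=\frac{\log n}{2k-1}-\tau\log k,$$

and

$$\Lambda_n=2(2p+1)\max\Big\{\log n,\ \max_{q_0<k\le Q}\frac{V_k}{V_{q_0}}\,\ell_k\Big\}. \tag{4}$$

The inner maximum is omitted when $Q=q_0$.

**Theorem 1** *Under model (1) and (A1)–(A3), $\Pi_n/\Lambda_n\to1$ as $n\to\infty$.*

The proof is in Appendix D.

The limit does not involve $B$, $K$, $\sigma$ or $f$. The lower bound uses only functions that are exactly polynomial on the relevant window. It therefore applies to any benchmark that is at most $s(\alpha)^2$ for such functions. Examples are the smallest mean squared error with no fit condition, and the smallest approximate mean squared error in Section 3.2 of Dai et al.

The first term of (4) is the usual cost of choosing a window. The second can be read as follows. A polynomial of degree $k-1$ that is near the noise level on a window of radius $h$ can stay bounded on $[0,1]$ when $h$ is about $n^{-1/(2k-1)}$. Flattening it on that window changes the data very little. For the polynomial, the oracle can use a long window and level $k$. For the flattened function, it can use the short window and level $q_0$. The logarithm of the ratio of these two variances is about $(2p+1)\ell_k$. The two derivatives, however, differ on the scale of a level-$k$ estimator on the *short* window, which gives the factor $V_k/V_{q_0}$.

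Put $c_p=2/\{\pi(2p+1)\}$ at an interior point and $c_p=1/\{(2p+1)4^p(p!)^2\}$ at an endpoint.

**Corollary 1** *Assume (A1)–(A3).*

*(i) If $Q$ is fixed and finite, then $\Pi_n\sim2(2p+1)\,\Gamma\log n$, where*

$$\Gamma=\max\Big\{1,\ \max_{q_0<k\le Q}\frac{V_k}{(2k-1)V_{q_0}}\Big\}.$$

*The same holds if only a subset of the levels is allowed, provided it contains $q_0$ and $Q$.*

*(ii) If $a>1$ and $Q\ge\log n/\log\log n$, then*

$$\Pi_n\sim\frac{c_p}{\tau V_{q_0}}\Big(\frac{a-1}{2a\tau}\Big)^{a-1}\frac{(\log n)^a}{(\log\log n)^{a-1}} .$$

*(iii) If $a>1$ and $Q\to\infty$, Theorem 1 remains true when $\mathcal M$ is restricted to functions whose first $b$ derivatives are also bounded by $B$, for any fixed $b$.*

*(iv) If $p=0$ and $0<x<1$, then $\Pi_n\sim2\log n$.*

The proof is in Appendix E.

### 2.3 Endpoints and irregular designs

For each fixed level, the variance has the same order at an endpoint as in the interior. The price of selection behaves differently. Appendix A shows that

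$$\Lambda_n\asymp Q_*^{\,a-1}\log n,\qquad Q_*=\min\{Q,\ \log n/\log\log n\}. \tag{5}$$

The exponent of $Q_*$ is $2p$ in the interior and $4p+1$ at an endpoint. Table 1 gives $\Gamma$ for the levels used in the simulations of Dai et al.

| Levels allowed | $p=1$, interior | $p=1$, endpoint | $p=2$, interior | $p=2$, endpoint |
|---|---|---|---|---|
| $p+2$ | 1 | 1 | 1 | 1 |
| $p+2,\ p+4$ | 1 | 2.78 | 1.36 | 7.92 |
| $p+2,\ p+4,\ p+6$ | 1.74 | 15.08 | 4.77 | 117.6 |

Table 1: The limiting factor $\Gamma$ by which choosing the level multiplies the price of choosing the window.

For a first derivative in the interior, levels 3 and 5 give the estimators of De Brabanter et al. and of Wang and Lin. The choice between them is asymptotically free, whereas adding level 7 is not.

Some regularity of the design is necessary for a polylogarithmic price.

**Proposition 1** *Assume (A1), and let $x=0$, $q_0=p+1$ and $Q\ge p+2$. There are designs of $n$ distinct points for which $\Pi_n\ge cn$ for all large $n$, with $c>0$ fixed.*

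The proof is in Appendix E.

## 3. Tuning parameter selection

We compare two sequences through an auxiliary one that is nearly unbiased whenever either of them fits. Auxiliary estimators of this kind go back to Kerkyacharian et al. (2001), and the penalized form below follows Goldenshluger and Lepski (2008, 2011). The new ingredient is the auxiliary level. The shorter window combined with the larger level would be too noisy, and boundedness of $m$ permits a lower level.

Fix $\gamma,\delta\in(0,1)$ and let $\mathcal N=\{\lceil(1+\delta)^j\rceil:j\ge0\}$. For a positive integer $k$, let $k^-\le k\le k^+$ be the nearest elements of $\mathcal N$ on either side. Then $k^-\ge k/(1+\delta)$ and $k^+\le(1+\delta)k$, and both equal $k$ when $k<1/\delta$. The candidate set is

$$\mathcal G=\{(r^-,q):\ (r,q)\text{ admissible}\}.$$

Take $\alpha=(r,q)$ and $\alpha'=(r',q')$ in $\mathcal G$, labeled so that $r\le r'$, and so that $q\ge q'$ if $r=r'$. Put

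$$\phi=q'(h_r/h_{r'})^{1/\tau},\qquad j_0=\min\{j\in\mathbb N:\ j\ge e^3\phi,\ (e^2\phi/j)^{\tau j}\le r^{-1/2}\},\qquad k=\min(q',j_0).$$

The auxiliary pair is $\alpha\wedge\alpha'=\alpha'\wedge\alpha=(r,\kappa)$, where

$$\kappa=\begin{cases}q,&k\le q,\\ \min(k^+,\lfloor r^{2/5}\rfloor),&k>q.\end{cases} \tag{6}$$

With $A^2=(1+\gamma)^3\Lambda_n$, define

$$D(\alpha)=\max_{\alpha'\in\mathcal G}\big[\,|\hat\theta(\alpha)-\hat\theta(\alpha\wedge\alpha')|-A\,s(\alpha')\big]_+,\qquad \hat\alpha=\operatorname*{argmin}_{\alpha\in\mathcal G}\{D(\alpha)+\gamma A\,s(\alpha)\}.$$

Ties are broken in a fixed order. The rule uses neither $B$ nor $K$, and it needs no pilot estimate of a higher derivative.

**Theorem 2** *Assume (A1)–(A3), fix $\gamma\in(0,1)$, and fix $\delta$ sufficiently small. For all large $n$, all $m\in\mathcal M$ and all admissible $\alpha$ that fit $m$,*

$$\big\{\mathrm E[\hat\theta(\hat\alpha)-m^{(p)}(x)]^2\big\}^{1/2}\le|\theta(\alpha)-m^{(p)}(x)|+(1+\gamma)^4\Lambda_n^{1/2}s(\alpha).$$

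The proof is in Appendix C.

Only the standard deviation of the oracle is inflated. Its bias enters with coefficient one.

## 4. Conclusion

Under (A1)–(A3), formula (4) is the exact asymptotic cost of choosing the length and the level of a difference sequence at a point, relative to the best pair that fits. For derivatives this cost grows polynomially with the highest level allowed, grows faster at an endpoint, and saturates when that level is of order $\log n/\log\log n$. This answers the pointwise selection problem for equally spaced designs and for unequally spaced designs satisfying (A2). Proposition 1 shows that no such guarantee holds for all designs.

The results are asymptotic and the limits may be approached slowly, so Table 1 should not be read as a finite-sample prediction. We have not treated losses averaged over $x$, an unknown error variance, or several covariates.

## Appendix A. Variances of the sequences

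Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $p,q_0,x,f,\sigma,B,K$. In Appendices C and D they may also depend on the small constants fixed there. All estimates are uniform in $m$ and in the pairs considered.

For $j\ge p$ we have $L_j^{(p)}(1)=(j+p)!/\{2^pp!(j-p)!\}$. Also $|L_j^{(p)}(0)|$ equals $(j+p-1)!!/(j-p)!!$ if $j-p$ is even, and zero otherwise. Stirling's formula gives

$$V_k\sim c_pk^a\quad(k\to\infty),\qquad V_k\asymp k^a\quad(k>p). \tag{7}$$

We first verify (5). If $k\le Q$ and $\ell_k>0$, then $k\log k\lesssim\log n$. Hence $k\lesssim Q_*$ and $V_k\ell_k\lesssim Q_*^{a-1}\log n$. Conversely, if $k=\lfloor Q_*/8\rfloor$ exceeds $q_0$, then $\ell_k\ge\log n/(4k)$. Otherwise $Q_*$ is bounded and the first term of (4) suffices.

Put $\bar Q=\min(Q,n)$. Then

$$\log\bar Q=o(\Lambda_n). \tag{8}$$

For $a=1$ this is (A3). For $a>1$ it follows from (5), on treating $Q\le\log n$ and $Q>\log n$ separately.

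We use four classical inequalities for a polynomial $P$ of degree less than $k$ on an interval $I$ (Borwein and Erdélyi, 1995; the third is due to Hille et al., 1937). The first three are

$$\sup_IP^2\le\frac{k^2}{|I|}\int_IP^2,\qquad \sup_I|P'|\le\frac{2k^2}{|I|}\sup_I|P|,\qquad \|P'\|_{L_2(I)}\lesssim\frac{k^2}{|I|}\|P\|_{L_2(I)}. \tag{9}$$

The fourth is Bernstein's bound: for complex $w$,

$$|P(w)|\le\max_\pm|w\pm\sqrt{w^2-1}|^{k-1}\sup_{[-1,1]}|P|. \tag{10}$$

**Lemma 1** *Let $2\le r\le r_{\max}$ and $p<k\le r^{2/5}$.*

*(a) $s(r,k)^2\asymp k^a/(nh_r^{2p+1})$.*

*(b) There is $c_x>0$ such that $s(r,k)^2\sim c_xV_k/(nh_r^{2p+1})$, uniformly in $k$, as $r\to\infty$ and $h_r\to0$.*

*(c) If $\deg P<k$, then $\sup_{I(h_r)}|P|\lesssim\max_{i\in W_r}|P(x_i)|$.*

*(d) Given $\gamma>0$, if $\delta$ is small enough then $s(r^-,q)\le(1+\gamma)s(r,q)$ for all admissible $(r,q)$.*

*Proof.* By (A2), the design spacings are of order $1/n$, and $h_r\asymp r/n$. For bounded $r$, Lagrange interpolation gives (c) and $s(r,k)\lesssim n^p$. Taking $P(t)=(t-x)^p$ in (2) gives $s(r,k)\gtrsim n^p$, and so (a) holds.

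Now let $r$ be large and $I=I(h_r)$. On every subinterval of $I$, the number of points of $W_r$ differs from $n\int f$ by $O(1)$. Integration by parts and (9) give

$$\Big|\|P\|_r^2-n\int_IP^2f\Big|\lesssim\sup_IP^2+\int_I|(P^2)'|\lesssim\frac{k^2}{|I|}\int_IP^2 .$$

Therefore

$$\|P\|_r^2=\{1+O(r^{-1/5})\}\,n\int_IP^2f. \tag{11}$$

Expansion in Legendre polynomials shows that the maximum of $P^{(p)}(x)^2/\int_IP^2$ is $4^pV_k/|I|^{2p+1}$. Together with (2), (7) and (11), this proves (a) and (b).

Every point of $I$ is within $O(1/n)$ of a point of $W_r$. By (9),

$$\sup_I|P|\le\max_{i\in W_r}|P(x_i)|+O(k^2/r)\sup_I|P|,$$

which proves (c).

For (d), either $r^-=r$ or $r\ge1/\delta$. In the latter case $h_{r^-}/h_r=1-O(\delta)$, and the relative error in (11) is $O(\delta^{1/5})$ on both windows. The dilation about $x$ that maps $I(h_{r^-})$ onto $I(h_r)$ preserves degrees. By uniform continuity, it changes $f$ by a factor that tends to one as $\delta\to0$. Now apply (2). ∎

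In particular, all the variances in Lemma 1 satisfy

$$n^{-1}\lesssim s(r,k)^2\lesssim n^{2p}. \tag{12}$$

## Appendix B. Properties of the auxiliary sequence

We use the notation of (6) and write $\mu=\alpha\wedge\alpha'=(r,\kappa)$. Members of $\mathcal G$ satisfy $r\ge2$ and $q^3\le r$. Thus $q\le\kappa\le r^{2/5}$, and Lemma 1 applies to $\mu$.

We have $\phi\lesssim r'^{1/3}(r/r')^{1/2}\le r^{1/3}$ and $j_0\le\max(e^3\phi,\log r)+1$. Hence there is a constant $r_0$ such that the cap $\lfloor r^{2/5}\rfloor$ in (6) is inactive for $r\ge r_0$. For such $r$ we have $\kappa\ge k\ge\phi$. For $r<r_0$, both $\phi$ and $\kappa$ are bounded.

**Lemma 2** *If $|m|\le B$ and $\beta\in\{\alpha,\alpha'\}$ fits $m$, then $|\theta(\mu)-\theta(\beta)|\lesssim s(\mu)$.*

*Proof.* Let $P$ be the least squares polynomial of $m$ for the pair $\beta$, so that $P^{(p)}(x)=\theta(\beta)$. If $\beta=\alpha$, apply (3) to $\mu$ and $P$.

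Let $\beta=\alpha'$. Then $|P|\le B+\sigma\sqrt K$ on $W_{r'}$, so $P$ is bounded on $I(h_{r'})$ by Lemma 1(c). Let $P_0$ consist of the terms of degree less than $\kappa$ in the Taylor expansion of $P$ at $x$. Since $\kappa>p$, we have $P_0^{(p)}(x)=\theta(\alpha')$. By (3) it suffices to show that $\|P-P_0\|_r\lesssim1$.

For complex $w$,

$$|w\pm\sqrt{w^2-1}|\le|w|+\sqrt{1+|w|^2}\le e^{|w|}.$$

If $w=1-2v$, the left side is also at most $(\sqrt{|v|}+\sqrt{1+|v|})^2\le e^{2\sqrt{|v|}}$. Using the first bound at an interior point and the second at an endpoint, (10) yields

$$|P(x+w)|\lesssim\exp\{2q'(|w|/h_{r'})^{1/\tau}\}.$$

Cauchy's estimates on the circle $|w|=uh_r$ then give, for every $u\ge2$,

$$\sup_{I(h_r)}|P-P_0|\lesssim u^{-\kappa}\exp(2\phi u^{1/\tau}).$$

If $r<r_0$, take $u=2$. If $r\ge r_0$, then either $\kappa\ge q'$, in which case $P_0=P$, or $\kappa\ge j_0$. In the last case take $u=(j_0/\phi)^\tau$. The right side is then at most $(e^2\phi/j_0)^{\tau j_0}\le r^{-1/2}$, as required. ∎

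For the next lemma put

$$S=\max\{s(\alpha),s(\alpha')\},\quad S_-=\min\{s(\alpha),s(\alpha')\},\quad y=\max\Big\{1,\frac{\kappa}{\max(q,\phi)}\Big\},\quad z=\frac{\log n}{y},$$

and let $y_0=\max(r_0,4e^3)$.

**Lemma 3**

*(a) $s(\mu)^2\asymp y^aS^2$.*

*(b) $z\gtrsim\log\log n$ and $y^a\lesssim\Lambda_n/z$. If $y>y_0$, then $\kappa\in\mathcal N$ and $y\le\kappa\le2\log n$.*

*(c) Given $\gamma>0$, for $\delta$ small enough and all large $n$,*

$$2\,\frac{s(\mu)^2}{S^2}\log\frac{S^2}{S_-^2}\le(1+\gamma)\Lambda_n. \tag{13}$$

*Proof.* (a) By Lemma 1(a) and the definition of $\phi$, the variances of $\alpha$, $\alpha'$ and $\mu$ are of the orders

$$\frac{q^a}{nh_r^{2p+1}},\qquad\frac{\phi^a}{nh_r^{2p+1}},\qquad\frac{\kappa^a}{nh_r^{2p+1}}, \tag{14}$$

respectively. Since $\kappa\gtrsim\max(q,\phi)$, part (a) follows.

(b) We have $k-1<j_0$. Whenever $k-1\ge e^3\phi$, the minimality of $j_0$ therefore gives

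$$2\tau(k-1)\log\frac{k-1}{e^2\phi}<\log r. \tag{15}$$

Suppose $y>y_0$. Then $\kappa>q$ and $r\ge\kappa\ge y>r_0$, so $\kappa=k^+\le2k$. Consequently $k-1\ge\kappa/4\ge y\phi/4\ge e^3\phi$, and (15) gives

$$\kappa\log\{y/(4e^2)\}\le2\log n .$$

Hence $\kappa\le2\log n$. Because $y\le\kappa\le2Q$, we also get $y\lesssim Q_*$. The last bound is trivial when $y\le y_0$. The claims about $z$ now follow from (5).

(c) If $k\le q$, then $\mu=\alpha$. By (12), the left side of (13) is at most $2(2p+1)\log n+O(1)$, which suffices.

Let $k>q$. By (14),

$$\log(S^2/S_-^2)\le a\log\max(q,\phi)+a\log^+(1/\phi)+O(1). \tag{16}$$

We claim that

$$y^a\{1+\log\max(q,\phi)+\log z\}=o(\Lambda_n). \tag{17}$$

For $y\le y_0$ this follows from (8), since $\max(q,\phi)\le\bar Q$. For $y>y_0$ we have $\max(q,\phi)=\kappa/y\le2z$. The left side of (17) is then $O(\Lambda_nz^{-1}\log z)$ by (b), and $z\to\infty$.

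If $\phi\ge1/z$, then (a), (16) and (17) show that the left side of (13) is $o(\Lambda_n)$. If $\phi<1/z$, they bound it by

$$2a\,\frac{s(\mu)^2}{s(\alpha)^2}\log\frac1\phi+o(\Lambda_n). \tag{18}$$

In this case $\phi\to0$ uniformly. Since $k\ge2$, inequality (15) holds for large $n$ and forces $r\to\infty$. Also $h_r\le(\phi/q')^\tau\le(\phi/k)^\tau\to0$. Lemma 1(b) and (7) give, for small $\delta$ and large $n$,

$$\frac{s(\mu)^2}{s(\alpha)^2}\le\{1+o(1)\}\frac{V_{k^+}}{V_q}\le\Big(1+\frac\gamma2\Big)\frac{V_k}{V_{q_0}} .$$

Next, $r\asymp nh_r$ gives $\log r\le\log n-\tau\log(k/\phi)+O(1)$. Inserting this in (15), we obtain

$$(2k-1)\,\tau\log(k/\phi)\le\log n+O(k),$$

that is, $\tau\log(1/\phi)\le\ell_k+O(1)$. The $O(1)$ term contributes $O(y^a)=o(\Lambda_n)$ to (18). Since $a=\tau(2p+1)$ and $q_0<k\le Q$, expression (18) is at most $(1+\gamma/2)\Lambda_n+o(\Lambda_n)$. ∎

## Appendix C. Proof of Theorem 2

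Let $\alpha=(r,q)$ be admissible and fit $m$. Then $\beta=(r^-,q)\in\mathcal G$ also fits $m$. Write $s=s(\beta)$. Lemma 1(d) and (3) give

$$s\le(1+\gamma)s(\alpha),\qquad|\theta(\beta)-\theta(\alpha)|\le\sqrt K\,s. \tag{19}$$

Fix a small $\eta\in(0,1)$. For $\alpha'\in\mathcal G$ define

$$Z(\alpha')=|\hat\theta(\beta\wedge\alpha')-\theta(\beta)|,\qquad t(\alpha')=\begin{cases}\eta As,&s(\alpha')\le2s,\\As(\alpha'),&s(\alpha')>2s,\end{cases}$$

and let $\Xi=\max_{\alpha'}[Z(\alpha')-t(\alpha')]_+$.

**Step 1: a single comparison.** Let $\mu,S,y,z$ be the quantities of Lemma 3 for the two pairs $\beta$ and $\alpha'$. Put $\zeta=t(\alpha')^2/s(\mu)^2$. Since $t(\alpha')\ge\eta AS/2$,

$$\zeta\gtrsim\Lambda_n/y^a\gtrsim z\to\infty .$$

By Lemma 2, $\hat\theta(\mu)-\theta(\beta)$ is Gaussian with standard deviation $s(\mu)$ and mean $O(s(\mu))$. Hence, for large $n$,

$$\mathrm E[Z(\alpha')-t(\alpha')]_+^2\lesssim s(\mu)^2\exp\Big\{-\frac{\zeta}{2(1+\gamma)}\Big\}.$$

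If $s(\alpha')>2s$, then (13) gives $\zeta\ge2(1+\gamma)^2\log(S^2/s^2)$, and so

$$\frac{\zeta}{2(1+\gamma)}\ge(2+\gamma)\log\frac Ss+\frac{\gamma\zeta}{16}.$$

If $s(\alpha')\le2s$, then $S/s\le2$. Since $s(\mu)^2\lesssim\Lambda_nS^2$, in both cases

$$\mathrm E[Z(\alpha')-t(\alpha')]_+^2\lesssim\Lambda_ns^2\,(S/s)^{-\gamma}\exp(-c\Lambda_n/y^a) \tag{20}$$

for some $c>0$.

**Step 2: all comparisons.** Group the $\alpha'$ by the integer $i\ge0$ with $2^i\le S/s<2^{i+1}$. Within each group, form one cell from those with $y\le y_0$. Divide the others into cells on which $2^j\le z<2^{j+1}$.

In each cell, Lemma 3(a) determines $s(\mu)$ up to a constant factor. By Lemma 1(a), each value of $\kappa$ therefore occurs with only $O(1)$ window sizes in $\mathcal N$. A cell with $y\le y_0$ has at most $2\bar Q$ values of $\kappa$. In the other cells $\kappa\in\mathcal N\cap[y,2\log n]$, which leaves $O(j)$ values.

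The variable $Z(\alpha')$ depends on $\alpha'$ only through $\mu$. For each $\mu$ in a cell, we may thus keep only the $\alpha'$ with the smallest threshold. Summing (20) and using Lemma 3(b) and (8), we get, for some $c'>0$,

$$\mathrm E\,\Xi^2\lesssim\Lambda_ns^2\sum_{i\ge0}2^{-\gamma i}\Big\{\bar Qe^{-c'\Lambda_n}+\sum_{j:\,2^j\gtrsim\log\log n}j\,e^{-c'2^j}\Big\}=o(\Lambda_ns^2). \tag{21}$$

**Step 3: the selected pair.** Put $U=\Xi+|\hat\theta(\beta)-\theta(\beta)|+\eta As$. The triangle inequality gives $D(\beta)\le U$. By the definition of $\hat\alpha$,

$$D(\hat\alpha)+\gamma As(\hat\alpha)\le U+\gamma As. \tag{22}$$

It follows that

$$|\hat\theta(\hat\alpha)-\hat\theta(\beta\wedge\hat\alpha)|\le D(\hat\alpha)+As\le U+(1+\gamma)As .$$

If $s(\hat\alpha)\le2s$, then $Z(\hat\alpha)\le U$. Otherwise (22) gives $As(\hat\alpha)\le2U/\gamma$, and so $Z(\hat\alpha)\le U+2U/\gamma$. In either case,

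$$|\hat\theta(\hat\alpha)-\theta(\beta)|\le(1+\gamma)As+(2+2/\gamma)U .$$

By (21), $(\mathrm EU^2)^{1/2}\le\{\eta+o(1)\}As$. Together with (19), this gives

$$\{\mathrm E[\hat\theta(\hat\alpha)-\theta(\alpha)]^2\}^{1/2}\le\{1+\gamma+(2+2/\gamma)\eta+o(1)\}(1+\gamma)^{5/2}\Lambda_n^{1/2}s(\alpha).$$

For small $\eta$ and large $n$, the right side is at most $(1+\gamma)^4\Lambda_n^{1/2}s(\alpha)$. Adding the bias of $\hat\theta(\alpha)$ proves the theorem. ∎

## Appendix D. Proof of Theorem 1

Theorem 2 gives $\Pi_n\le\{1+(1+\gamma)^4\Lambda_n^{1/2}\}^2$ for every $\gamma$ and all large $n$. Thus $\limsup\Pi_n/\Lambda_n\le1$.

For the lower bound fix $\gamma\in(0,1)$. We use an asymmetric two-point argument of the kind in Lepski (1990), Brown and Low (1996) and Tsybakov (1998).

**Lemma 4** *Let $m_0,m_1\in\mathcal M$ depend on $n$, with $R^\circ(m_j)\le\rho_j$ and $\rho_1/\rho_0\to\infty$. Put $\lambda=2(1-\gamma)\log(\rho_1/\rho_0)$ and $\Delta=|m_0^{(p)}(x)-m_1^{(p)}(x)|$. If $\Delta>0$ and $\sum_i\{m_0(x_i)-m_1(x_i)\}^2\le\sigma^2\lambda$, then*

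$$\Pi_n\ge\{1-o(1)\}(1-\gamma)^2\Delta^2/\rho_1 .$$

*Proof.* Let $T$ be any estimator. If its risk at $m_0$ exceeds $\Delta^2\rho_0/\rho_1$, its ratio at $m_0$ exceeds $\Delta^2/\rho_1$. Otherwise the event $E=\{|T-m_0^{(p)}(x)|\ge\gamma\Delta\}$ has $\mathrm P_0(E)\le\rho_0/(\gamma^2\rho_1)$.

Under $m_1$, the log-likelihood ratio $\log(d\mathrm P_1/d\mathrm P_0)$ is $N(\lambda'/2,\lambda')$ for some $\lambda'\le\lambda$. With $w=(1-\gamma/2)\log(\rho_1/\rho_0)$,

$$\mathrm P_1(E)\le e^w\mathrm P_0(E)+\mathrm P_1\{\log(d\mathrm P_1/d\mathrm P_0)>w\}\to0,$$

uniformly in $T$. Outside $E$, the error at $m_1$ is at least $(1-\gamma)\Delta$. ∎

**A common construction.** Let $r\to\infty$, $h=h_r\to0$ and $q_0\le k\le r^{2/5}$, with $(r_{\max},k)$ admissible. Let $r_1$ be the number of design points in $I((1-\gamma)h)$. Set

$$\rho_0=s(r_{\max},k)^2,\qquad\rho_1=s(r_1,q_0)^2 .$$

By Lemma 1(a),

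$$\log(\rho_1/\rho_0)=(2p+1)\{\log(1/h)-\tau\log k\}+O(1). \tag{23}$$

This tends to infinity in both cases below. Define $\lambda$ as in Lemma 4, and note that $\lambda\lesssim\log n$.

By (2), there is a polynomial $G$ of degree less than $k$ with $\|G\|_r^2=\sigma^2\lambda$ and $G^{(p)}(x)=\sqrt\lambda\,s(r,k)$. By (9) and (11),

$$\sup_{I(h)}|G|\lesssim k\sqrt{\lambda/(nh)}. \tag{24}$$

Fix a smooth function $\psi$ with values in $[0,1]$ that equals one on $[-(1-\gamma),1-\gamma]$ and vanishes outside $(-1,1)$. Put $g(t)=G(t)\psi((t-x)/h)$. Then $\sum_ig(x_i)^2\le\sigma^2\lambda$ and $g^{(p)}(x)=G^{(p)}(x)$.

Suppose that $m_0,m_1\in\mathcal M$ differ by $\pm g$ and satisfy $R^\circ(m_j)\le\rho_j$. Since $h_{r_1}\sim(1-\gamma)h$, Lemmas 4 and 1(b) give

$$\Pi_n\ge\{1-o(1)\}(1-\gamma)^{2p+4}\;2\,\frac{V_k}{V_{q_0}}\log\frac{\rho_1}{\rho_0}. \tag{25}$$

By passing to subsequences, we may assume that the same one of the two terms attains the outer maximum in (4) for all $n$.

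**Case 1: the first term is the larger.** Take $k=q_0$, $r=\lceil\log^2n\rceil$, $m_0=0$ and $m_1=g$. By (24), $\sup|g|\to0$. The pair $(r_{\max},q_0)$ fits $m_0$ exactly and has no bias. The same is true of $(r_1,q_0)$ for $m_1$. Hence $R^\circ(m_j)\le\rho_j$. By (23), $2\log(\rho_1/\rho_0)\sim2(2p+1)\log n=\Lambda_n$.

**Case 2: the second term is the larger.** Let $k\ge2$ attain the inner maximum in (4). Then $\ell_k>0$, so $k\lesssim Q_*$. By (5) and (7),

$$\ell_k\gtrsim(\log n)/k\to\infty. \tag{26}$$

Take the least $r$ with

$$h_r\ge h^*:=4\big(ne^{-\sqrt{\log n}}\big)^{-1/(2k-1)} .$$

Since $n^{-1/3}\le h^*\to0$, we have $h\sim h^*$ and $r\gtrsim n^{2/3}$. By (10) and (24),

$$\sup_{[0,1]}|G|\le(4/h)^{k-1}\sup_{I(h)}|G|\lesssim k\sqrt\lambda\,(4/h)^{k-1/2}n^{-1/2}\le k\sqrt\lambda\,e^{-\sqrt{\log n}/2}. \tag{27}$$

The right side tends to zero. Thus $m_0=G$ and $m_1=G-g$ are bounded by $B$ for large $n$.

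The pair $(r_{\max},k)$ fits $m_0$ exactly and has no bias. Since $m_1$ vanishes on $I((1-\gamma)h)$, the same is true of $(r_1,q_0)$ for $m_1$. By (23) and (26),

$$\log(\rho_1/\rho_0)=(2p+1)\ell_k+O\big(1+\sqrt{\log n}/k\big)\sim(2p+1)\ell_k .$$

In both cases (25) gives $\liminf\Pi_n/\Lambda_n\ge(1-\gamma)^{2p+4}$. Letting $\gamma\to0$ proves the theorem. ∎

## Appendix E. Proofs of Corollary 1 and Proposition 1

**Corollary 1.** (i) For fixed $k$ we have $\ell_k\sim\log n/(2k-1)$, which gives the formula. Removing levels can only increase $R^\circ$, so the upper bound persists. In Case 2 of Appendix D we may replace $\rho_0$ by $s(r_{\max},Q)^2$, which is of the same order. The lower bound then uses only the levels $q_0$ and $Q$.

(ii) Write $k=u\log n/\log\log n$. If $\ell_k>0$, then $u$ is bounded. Uniformly for $u$ in compact subsets of $(0,\infty)$, (7) gives

$$V_k\ell_k=c_p\Big\{\frac{u^{a-1}}2-\tau u^a+o(1)\Big\}\frac{(\log n)^a}{(\log\log n)^{a-1}} .$$

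Small $u$ can be ignored because $V_k\ell_k\lesssim k^{a-1}\log n$ and $a>1$. The function $u^{a-1}/2-\tau u^a$ is largest at $u_*=(a-1)/(2a\tau)<1$, where it equals $u_*^{a-1}/(2a)$. Substituting in (4) gives the result.

(iii) The upper bound holds on any subclass. By (5), $\Lambda_n/\log n\to\infty$. Hence Case 2 of Appendix D applies, with $k\to\infty$ and $1/h=n^{o(1)}$. For each fixed $i$, (9) and (27) show that $\sup_{[0,1]}|G^{(i)}|\to0$. Similarly, (9) and (24) give

$$\sup|g^{(i)}|\lesssim(k^2/h)^i\,k\sqrt{\lambda/(nh)}=n^{-1/2+o(1)} .$$

Both $m_0$ and $m_1$ therefore belong to the restricted class for large $n$.

(iv) Wallis's inequality gives $L_j(0)^2\le1/(j+1)$. Thus $1\le V_k\le2k-1$, and $\Lambda_n=2\log n$. ∎

**Proposition 1.** Put $t_j=j/(p+3)$ for $1\le j\le p+2$. Divide the design into $p+2$ groups whose sizes differ by at most one, with the $j$th group within $1/n$ of $t_j$. Let

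$$m_0(t)=B\prod_{j\le p+1}(t-t_j),\qquad m_1=\chi m_0,$$

where $\chi$ is a fixed smooth function with values in $[0,1]$ that vanishes near $[0,t_{p+1}]$ and equals one near $t_{p+2}$.

The pair $(n,p+2)$ fits $m_0$ exactly. The window formed by the first $p+1$ groups, with level $p+1$, fits $m_1$ exactly. Both estimators are unbiased. Their Gram matrices, divided by $n$, have positive definite limits, so $R^\circ(m_j)=O(1/n)$.

On the other hand, $\sum_i\{m_0(x_i)-m_1(x_i)\}^2=O(1/n)$, so the total variation distance between the two distributions of the data tends to zero. The targets differ by the fixed amount $Bp!\sum_{j\le p+1}t_j>0$. Every estimator therefore has risk bounded away from zero at $m_0$ or at $m_1$, and $\Pi_n\gtrsim n$. ∎
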